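# A Short Proof of the Large-Sample Properties of Non-Stationary Source Separation for Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** NSS-JD separates non-stationary signals by jointly diagonalizing their block-wise covariance matrices. Bachoc, Muehlmann, Nordhausen and Virta proved that, for independent and finitely dependent Gaussian sources, it is consistent and asymptotically normal as the number $K$ of blocks grows. We give a short, self-contained proof of their result. We subtract the criterion from a term that is constant under the whitening constraint, chosen so that the expectation of the difference is an explicit sum of squares. This identity both identifies the sources and decouples the first-order equations. The proof also yields a linear expansion of the estimator with remainder $O_p(1/K)$, and it works under a weaker separation condition.

**Keywords:** Blind source separation, joint diagonalization, limiting normality, sum of squares, whitening.

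## 1 Introduction

In blind source separation one observes a $p$-variate series
$$X_t=AZ_t, \tag{1}$$
where neither the invertible matrix $A$ nor the sources $Z_t$ are known, and one seeks the unmixing matrix $A^{-1}$. Non-stationary source separation (NSS) recovers it from changes in the variances of the sources over time. The method NSS-JD of Choi and Cichocki [5] cuts the series into $K$ blocks, whitens it, and finds the rotation that makes the block-wise covariance matrices as diagonal as possible. A likelihood approach is given in [9].

The large-sample theory of joint diagonalization is well developed for a fixed number of matrices, each estimated consistently. Miettinen et al. [8] treat stationary time series, and Bachoc et al. [1] treat random fields. For NSS-JD with a fixed block length, however, the number of matrices grows and none of them approaches its expectation. This case was settled by Bachoc, Muehlmann, Nordhausen and Virta [2, Theorems 6 and 7], and theirs is the only proof we know of. It proceeds through twelve lemmas. These establish a uniform law of large numbers, parametrize the rotation by a matrix exponential, and analyze three orders of derivatives of the criterion while tracking the estimated whitening matrix.

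Our proof rests on one observation. In the coordinates of the sources, NSS-JD minimizes $\sum_j q(w_j)$ over all whitening matrices with rows $w_1',\dots,w_p'$. Here $q$ is an average of $K$ random quartic forms, which can be chosen so that
$$\mathbb E\,q(u)=\sum_{a<b}h_{ab}\,u_a^2u_b^2\qquad\text{for all }u\in\mathbb R^p, \tag{2}$$
with positive weights $h_{ab}$. The right-hand side vanishes exactly on the coordinate axes, which gives consistency. Near the $j$th basis vector it equals $\sum_{k\ne j}h_{jk}u_k^2$ to leading order, so each pair of sources contributes two scalar equations that are solved by adding them. Since $q$ has a fixed number of coefficients, we need limit theory only for ordinary averages.

The remaining ingredients are standard. The constrained formulation and its estimating equations are used as in [8]. Treating the symmetric and skew-symmetric parts of the error separately goes back at least to Cardoso [4], and the cumulant proof of the central limit theorem is classical, see Janson [7]. Our correction term is a product of two quadratic forms, like the term that turns a fourth moment into a cumulant in independent component analysis [6]. What we add is the choice of correction that produces (2), and the resulting proof.

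Section 2 defines the estimator, Section 3 states the assumptions and theorems, and Section 4 notes two extensions. Appendix A matches our covariance matrix with that of [2]. Appendix B contains the whole proof and uses no result of [2].

## 2 Non-stationary source separation

### 2.1 NSS model

We observe (1) for $t=1,\dots,Ks$. The dimension $p$ and the block length $s\ge2$ are fixed, and $K\to\infty$. Block $i$ consists of the times $s(i-1)+1,\dots,si$, and $\bar X_i$ and $\bar Z_i$ are the sample means over it. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for the $j$th basis vector, and $\mathcal G_p$ for the group of signed permutation matrices.

### 2.2 NSS-JD estimate of the unmixing matrix

Put
$$\hat C_{X,i}=\frac1s\sum_{t\in\text{block }i}(X_t-\bar X_i)(X_t-\bar X_i)',\qquad \hat S_X=\frac1K\sum_{i=1}^K\hat C_{X,i},$$
and let $\hat C_i$ and $\hat S$ be the same matrices computed from $Z$. An NSS-JD estimate is $\hat W_{X,K}=\hat U\hat S_X^{-1/2}$, where $\hat U$ is any measurable choice of a maximizer of
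$$\sum_{i=1}^K\big\|\operatorname{diag}\big(U\hat S_X^{-1/2}\hat C_{X,i}\hat S_X^{-1/2}U'\big)\big\|^2$$
over the orthogonal matrices $U$. If $\hat S_X$ is singular, the estimate is defined arbitrarily. We will see that the probability of this event tends to zero.

## 3 Large-sample properties of NSS-JD

### 3.1 Assumptions

**Condition 1.** The components $Z^{(1)},\dots,Z^{(p)}$ are mutually independent Gaussian processes.

**Condition 2.** For some $L\in\mathbb N$, blocks $i$ and $j$ of each component are independent whenever $|i-j|\ge L$.

**Condition 3.** The mean $\mathbb EZ_t$ is constant on each block.

**Condition 4.** The variances of the $Z_t^{(a)}$ are uniformly bounded.

**Condition 5.** There are $\rho,\delta>0$ such that, for all large $K$, at least $\rho K$ of the matrices $\mathbb E\hat C_i$ have diagonal entries that are pairwise at least $\delta$ apart.

These are the conditions of [2], except that we omit a lower bound on the diagonal entries in Condition 5. As in [2], the sources are scaled so that
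$$\mathbb E\hat S=I_p. \tag{3}$$

If (3) were imposed on one fixed series for every $K$, it would force $\mathbb E\hat C_i=I_p$ for all $i$, contrary to Condition 5 when $p\ge 2$. We therefore allow the law of $Z$ to depend on $K$, with the constants in the conditions held fixed. The matrix $A$, which absorbs the scaling, may also depend on $K$, provided that $A^{-1}$ stays bounded.

### 3.2 Consistency and limiting normality

Define the vectors
$$y_{ia}=s^{-1/2}\big(Z_t^{(a)}-\bar Z_i^{(a)}\big)_{t\in\text{block }i}\in\mathbb R^s,$$
so that $[\hat C_i]_{ab}=y_{ia}'y_{ib}$. By Conditions 1, 3 and 4, they are centered and jointly Gaussian, with bounded covariance matrices $R_{ia}=\operatorname{Cov}(y_{ia})$. Set
$$\gamma_{ab}=\frac1K\sum_{i=1}^K\big\{\operatorname{tr}R_{ia}\operatorname{tr}R_{ib}+2\operatorname{tr}(R_{ia}R_{ib})\big\},\qquad h_{ab}=\gamma_{aa}+\gamma_{bb}-2\gamma_{ab}.$$
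These numbers are bounded. Since $\operatorname{tr}R_{ia}=\mathbb E[\hat C_i]_{aa}$, Condition 5 gives, for $a\ne b$ and large $K$,
$$h_{ab}=\frac1K\sum_{i=1}^K\big\{(\operatorname{tr}R_{ia}-\operatorname{tr}R_{ib})^2+2\|R_{ia}-R_{ib}\|^2\big\}\ge\rho\delta^2. \tag{4}$$
We consider only such $K$. Let $V$ be the skew-symmetric matrix with entries
$$V_{jk}=\frac1{Kh_{jk}}\sum_{i=1}^K[\hat C_i]_{jk}\Big([\hat C_i]_{jj}-[\hat C_i]_{kk}-\frac{\gamma_{jj}-\gamma_{kk}}2\Big),\qquad j\ne k, \tag{5}$$
and put
$$\Psi=V-\tfrac12(\hat S-I_p),\qquad \Sigma_K=K\operatorname{Cov}\big(\operatorname{vec}(\Psi A^{-1})\big).$$

**Theorem 6.** *Under Conditions 1–5 and (3), every sequence of NSS-JD estimates admits random matrices $\hat G_K\in\mathcal G_p$ for which $\hat G_K\hat W_{X,K}-A^{-1}\to0$ in probability.*

**Theorem 7.** *Under the same assumptions, and with the same $\hat G_K$,*
$$\hat G_K\hat W_{X,K}-A^{-1}=\Psi A^{-1}+O_p(1/K). \tag{6}$$
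*The matrices $\Sigma_K$ are bounded. Moreover, the law $Q_K$ of $\sqrt K\operatorname{vec}(\hat G_K\hat W_{X,K}-A^{-1})$ satisfies*
$$d_w\big(Q_K,\mathcal N(0,\Sigma_K)\big)\to0$$
*for every metric $d_w$ that metrizes weak convergence.*

The matrices $\Sigma_K$ need not converge, and they may be singular.

## 4 Conclusion

The identity (2) reduces the large-sample theory of NSS-JD to a compactness argument and two linear equations. It also shows where each assumption is needed, which gives two extensions with the same proof.

First, Condition 5 enters only through the lower bound in (4). It can therefore be replaced by
$$\liminf_{K\to\infty}\ \min_{a\ne b}\ \frac1K\sum_{i=1}^K\|R_{ia}-R_{ib}\|^2>0.$$
Different pairs of sources may then be separated by different blocks, and by their autocovariances as well as their variances.

Second, Gaussianity can be relaxed. For any independent sources satisfying Condition 3, the moments $m_{ab,cd}$ of Appendix A vanish when an index occurs exactly once. Formula (8) below then holds with $\gamma_{aa}=m_{aa,aa}$ and $\gamma_{ab}=m_{aa,bb}+2m_{ab,ab}$ for $a\ne b$. With these coefficients and (3), both theorems remain valid provided that:

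- the central moments of each order are uniformly bounded;
- for every $i$, the blocks up to $i$ are independent of the blocks from $i+L$ on;
- the numbers $h_{ab}$, $a\ne b$, are bounded below by a positive constant.

## Appendix A. Limiting covariance matrix of NSS-JD

We check that $\Sigma_K$ is the matrix of [2, Appendix A]. This comparison is not used in the proof.

Write $\hat T=-\frac12(\hat S-I_p)$ and $m_{ab,cd}=K^{-1}\sum_i\mathbb E([\hat C_i]_{ab}[\hat C_i]_{cd})$. The matrix in [2] is built from $\hat T$ and the skew-symmetric matrix with entries $[\bar\nabla_0]_{jk}/H_{j,k}$, $j<k$. The quantities $[D^{(l,n)}_{Z,i}]_{a,a}$ that define $H_{j,k}$ there equal $s[R_{ia}]_{ln}$, so (4) gives $H_{j,k}=4h_{jk}$.

In coordinates, the definition of $\bar\nabla_0$ reads $[\bar\nabla_0]_{jk}=4(B_{jk}-B_{kj})$, where
$$B_{jk}=\frac1K\sum_{i=1}^K[\hat C_i]_{jj}[\hat C_i]_{jk}+\sum_{a=1}^p\big(2\hat T_{ja}m_{aj,jk}+\hat T_{ja}m_{ak,jj}+m_{jj,ja}\hat T_{ak}\big).$$
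The vectors $y_{i1},\dots,y_{ip}$ are independent and centered, so $m_{ab,cd}=0$ when some index occurs exactly once. The sum over $a$ is therefore $\hat T_{jk}(2m_{jk,jk}+m_{jj,kk}+m_{jj,jj})$. Its first two terms are symmetric in $j$ and $k$, and $m_{jj,jj}=\gamma_{jj}$ by (8). Hence $B_{jk}-B_{kj}=h_{jk}V_{jk}$, and the skew-symmetric matrix of [2] is exactly $V$.

In the notation of [2], the covariance matrix of $\sqrt K\,\Psi=\sqrt K(V+\hat T)$ is thus
$$\Sigma_{\hat U}+\tfrac14\Sigma_{\hat{\bar{\mathrm{cov}}}_{Z,K}}-\tfrac12\big(\Sigma_{\rm cross}+\Sigma_{\rm cross}'\big).$$
This is formula (9) of [2]. The last term is printed there as $-\Sigma_{\rm cross}$ and should be read as its symmetric part, which defines the same quadratic form. Both constructions end by multiplying the random matrix on the right by $A^{-1}$.

## Appendix B. Proofs

### B.1 Setting and notation

Let $\hat W=\hat W_{X,K}A$ and $\mathcal W=\{W\in\mathbb R^{p\times p}:W\hat SW'=I_p\}$. The rows of a matrix $W$ are denoted by $w_1',\dots,w_p'$. With $\Gamma=\operatorname{diag}(\gamma_{11},\dots,\gamma_{pp})$, define for $u\in\mathbb R^p$
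$$q(u)=(u'\Gamma u)(u'\hat Su)-\frac1K\sum_{i=1}^K(u'\hat C_iu)^2,\qquad q_0(u)=\sum_{a<b}h_{ab}u_a^2u_b^2. \tag{7}$$

**Lemma 8.** *(a) If $\hat S$ is invertible, then $G\hat W$ minimizes $\sum_jq(w_j)$ over $\mathcal W$ for every $G\in\mathcal G_p$.*

*(b) We have $\mathbb Eq=q_0$.*

*Proof.* (a) As $U$ runs through the orthogonal matrices, $U\hat S_X^{-1/2}$ runs through all solutions $M$ of $M\hat S_XM'=I_p$. Since $\hat C_{X,i}=A\hat C_iA'$, the substitution $W=MA$ shows that $\hat W$ maximizes $\sum_{i,j}(w_j'\hat C_iw_j)^2$ over $\mathcal W$. Permuting rows and changing their signs affects neither this sum nor the constraint.

On $\mathcal W$ we have $w_j'\hat Sw_j=1$ and $W'W=\hat S^{-1}$. Thus
$$\sum_j(w_j'\Gamma w_j)(w_j'\hat Sw_j)=\operatorname{tr}(\Gamma\hat S^{-1})$$
does not depend on $W$, and (a) follows.

(b) A vector $y\sim\mathcal N(0,R)$ has $\mathbb E\|y\|^4=(\operatorname{tr}R)^2+2\operatorname{tr}(R^2)$, as one sees by diagonalizing $R$. Take $y=\sum_au_ay_{ia}$, for which $\|y\|^2=u'\hat C_iu$ and $R=\sum_au_a^2R_{ia}$. Averaging over $i$ gives
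$$\frac1K\sum_{i=1}^K\mathbb E(u'\hat C_iu)^2=\sum_{a,b}\gamma_{ab}u_a^2u_b^2. \tag{8}$$
Together with (3), this yields $\mathbb Eq(u)=\sum_{a,b}(\gamma_{aa}-\gamma_{ab})u_a^2u_b^2=q_0(u)$. ∎

**Lemma 9.** *For $i\le K$, let $\xi_i$ be a vector of fixed dimension whose coordinates are polynomials of degree at most two in the entries of $\hat C_i$, with deterministic coefficients bounded uniformly in $i$ and $K$. Put $N_K=K^{-1/2}\sum_i(\xi_i-\mathbb E\xi_i)$. Then $\operatorname{Cov}(N_K)$ is bounded, and $N_K$ converges in law to $\mathcal N(0,\Sigma)$ along any subsequence on which $\operatorname{Cov}(N_K)\to\Sigma$.*

*Proof.* By taking linear combinations and using the Cramér–Wold device, we may assume that the $\xi_i$ are scalar. Their moments of each order are uniformly bounded, because the $y_{ia}$ are centered Gaussian with bounded covariances. The blocks up to $i$ and the blocks from $i+L$ on are uncorrelated and jointly Gaussian, hence independent.

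Fix $n\ge2$. By this independence, the joint cumulant of $\xi_{i_1},\dots,\xi_{i_n}$ vanishes if the sorted indices have a gap of at least $L$. At most $n!\,KL^{n-1}$ tuples remain, and each has a bounded cumulant. By multilinearity, the $n$th cumulant of $N_K$ is $O(K^{1-n/2})$.

So the variance is bounded and all higher cumulants tend to zero. Along the subsequence, every moment of $N_K$ therefore tends to the corresponding moment of $\mathcal N(0,\Sigma)$. This law is determined by its moments, also when $\Sigma=0$, so convergence in law follows [3, Theorem 30.2]. ∎

Let $r=q-q_0$, and let $\eta$ be the sum of $\|\hat S-I_p\|$ and the largest absolute coefficient of the quartic form $r$. By (3) and Lemma 8(b), the entries of $\hat S-I_p$ and the coefficients of $r$ are centered averages of the kind treated in Lemma 9. Chebyshev's inequality gives
$$\eta=O_p(K^{-1/2}). \tag{9}$$
We work from now on in the event $\eta\le1/2$. Its probability tends to one, and $\hat S$ is invertible on it. Constants in $O(\cdot)$ are deterministic and independent of $K$.

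### B.2 Consistency

*Proof of Theorem 6.* Every $W\in\mathcal W$ satisfies $\|W\|^2=\operatorname{tr}\hat S^{-1}\le2p$. Compare $\hat W$ with the matrix $\hat S^{-1/2}=I_p+O(\eta)$, which belongs to $\mathcal W$. Lemma 8(a) and $q_0(e_j)=0$ give
$$\sum_jq_0(\hat w_j)\le\sum_jq(\hat w_j)+O(\eta)\le\sum_jq(\hat S^{-1/2}e_j)+O(\eta)=O(\eta).$$
Also $\hat W\hat W'-I_p=\hat W(I_p-\hat S)\hat W'=O(\eta)$. By (4), it follows that $F(\hat W)=O(\eta)$, where
$$F(W)=\|WW'-I_p\|+\sum_j\sum_{a<b}W_{ja}^2W_{jb}^2.$$

The function $F$ is continuous and does not depend on $K$. Its zeros are the orthogonal matrices with at most one non-zero entry in each row, that is, the elements of $\mathcal G_p$. On the compact ball $\|W\|^2\le2p$, it is therefore bounded away from zero outside any neighborhood of $\mathcal G_p$. By (9), the distance from $\hat W$ to $\mathcal G_p$ tends to zero in probability.

Let $\hat G_K'$ be the point of $\mathcal G_p$ nearest to $\hat W$, with ties broken in a fixed order. Then $\hat G_K\hat W\to I_p$ in probability. Multiplying on the right by $A^{-1}$ finishes the proof. ∎

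### B.3 Asymptotic normality

*Proof of Theorem 7.* Write $W=\hat G_K\hat W=I_p+\Delta$ and $\varepsilon=\|\Delta\|$. By Theorem 6, $\varepsilon=o_p(1)$, so we may assume $\varepsilon\le1$. Put $\tau=\varepsilon(\varepsilon+\eta)$.

*The symmetric part.* Expanding the constraint $W\hat SW'=I_p$ gives
$$\Delta+\Delta'=-(\hat S-I_p)+O(\tau). \tag{10}$$

*The skew-symmetric part.* Fix $j\ne k$. Replacing $(w_j,w_k)$ by $(w_j\cos\theta+w_k\sin\theta,\ w_k\cos\theta-w_j\sin\theta)$ keeps $W$ in $\mathcal W$. Since $W$ is a minimizer, differentiation at $\theta=0$ gives
$$w_k'\nabla q(w_j)=w_j'\nabla q(w_k). \tag{11}$$

From $\partial_aq_0(u)=2u_a\sum_{b\ne a}h_{ab}u_b^2$ we read off
$$\nabla q_0(e_j)=0,\qquad\nabla q_0(w_j)=O(\varepsilon),\qquad\partial_kq_0(w_j)=2h_{jk}\Delta_{jk}+O(\varepsilon^2).$$
The coefficients of $r$ are bounded by $\eta$, so $w_k'\nabla r(w_j)=\partial_kr(e_j)+O(\varepsilon\eta)$. Since $q=q_0+r$ and $w_k=e_k+O(\varepsilon)$, we obtain
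$$w_k'\nabla q(w_j)=2h_{jk}\Delta_{jk}+\partial_kr(e_j)+O(\tau). \tag{12}$$

Differentiating (7), with $\Gamma$ diagonal, gives
$$\partial_kr(e_j)=\partial_kq(e_j)=2\gamma_{jj}\hat S_{jk}-\frac4K\sum_{i=1}^K[\hat C_i]_{jj}[\hat C_i]_{jk}.$$
Comparing with (5), we find
$$\partial_jr(e_k)-\partial_kr(e_j)=4h_{jk}V_{jk}. \tag{13}$$
Now apply (12) to both sides of (11), use (13), and divide by $2h_{jk}$, which is bounded below by (4). The result is
$$\Delta-\Delta'=2V+O(\tau). \tag{14}$$

*The expansion.* Adding (10) and (14) shows that $\|\Delta-\Psi\|\le c\,\varepsilon(\varepsilon+\eta)$ for a constant $c$. Moreover, $\Psi=O(\eta)$ by (13). With probability tending to one we have $c(\varepsilon+\eta)\le1/2$, and then $\varepsilon\le2\|\Psi\|=O(\eta)$. Hence $\Delta=\Psi+O(\eta^2)$ on this event. Multiplying on the right by $A^{-1}$ and using (9) proves (6).

*The limit.* The identity (13) holds on the whole probability space, and $\mathbb Er=0$. Together with (3), this gives $\mathbb E\Psi=0$. By (4) and (5), the vector $\sqrt K\operatorname{vec}(\Psi A^{-1})$ is thus of the form $N_K$ in Lemma 9, so $\Sigma_K$ is bounded.

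Every subsequence has a further subsequence on which $\Sigma_K$ converges to some $\Sigma$. Along it, $Q_K$ converges weakly to $\mathcal N(0,\Sigma)$, by (6), Lemma 9 and Slutsky's lemma. So does $\mathcal N(0,\Sigma_K)$, and the triangle inequality gives $d_w(Q_K,\mathcal N(0,\Sigma_K))\to0$ along this subsequence. As the first subsequence was arbitrary, the whole sequence converges. ∎

## References

[1] F. Bachoc, M. G. Genton, K. Nordhausen, A. Ruiz-Gazen and J. Virta. Spatial blind source separation. *Biometrika*, 107:627–646, 2020.

[2] F. Bachoc, C. Muehlmann, K. Nordhausen and J. Virta. Large-sample properties of non-stationary source separation for Gaussian signals. *Electronic Journal of Statistics*, 18(1):2241–2291, 2024. All numbering and comparisons above refer to the 2022 preprint, arXiv:2209.10176.

[3] P. Billingsley. *Probability and Measure*, third edition. Wiley, 1995.

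[4] J.-F. Cardoso. On the performance of orthogonal source separation algorithms. In *Proceedings of EUSIPCO*, pages 776–779, 1994.

[5] S. Choi and A. Cichocki. Blind separation of nonstationary and temporally correlated sources from noisy mixtures. In *Neural Networks for Signal Processing X*, volume 1, pages 405–414, 2000.

[6] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

[7] S. Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability*, 16:305–312, 1988.

[8] J. Miettinen, K. Illner, K. Nordhausen, H. Oja, S. Taskinen and F. J. Theis. Separation of uncorrelated stationary time series using autocovariance matrices. *Journal of Time Series Analysis*, 37:337–354, 2016.

[9] D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 49:1837–1848, 2001.
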